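\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\proofparagraph}[1]{\par\medskip\emph{#1}}
\newcommand{\probdef}[3]{\begin{quote}#1\\\emph{Instance:} #2\\\emph{Question:} #3\end{quote}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\pDV}{\textsc{Distinct Vectors}}
\newcommand{\pCSP}{\textsc{Wide CSP}}
\newcommand{\pSC}{\textsc{Set Cover}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}
\newcommand{\Zt}{\mathbb{Z}_t}

\title{Sharper Conditional Lower Bounds and a Faster Algorithm\\for the Distinct Vectors Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

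\begin{document}
\maketitle

\begin{abstract}
  \pDV\ asks whether $k$ columns of a binary matrix~$A$ suffice to tell all of its rows apart.
  Exhaustive search decides this in $2^{O(k2^k)}\cdot\poly(|A|)$ time.
  Pilipczuk and Sorge excluded the exponent $O(2^{ck})$ for $c<1/2$ under the Exponential Time Hypothesis, and Molter excluded exponents that are effectively $o(2^k)$ under $\FPT\neq\Wone$.
  We exclude time $2^{O(2^k)}\cdot\poly(|A|)$ under $\FPT\neq\Wone$, and time $2^{o(k2^k/\log k)}\cdot\poly(|A|)$ under a weak form of the Log-Set Cover Conjecture.
  Using a constraint satisfaction algorithm from a recent preprint of Gaspers, we also solve the problem in $2^{O(k2^k/\sqrt{\log k})}+\poly(|A|)$ time.
  Under the last conjecture, this determines the best exponent up to a factor of $O(\sqrt{\log k})$.
\end{abstract}

\noindent\textbf{Keywords:} feature selection, test cover, parameterized complexity, constraint satisfaction

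\section{Introduction}

We write $[n]$ for $\{1,\ldots,n\}$, and all logarithms are binary.
If $A$ is a matrix with $m$ rows and $n$ columns, then $A[I,*]$ is its restriction to a set $I$ of rows and $A[*,J]$ is its restriction to a set $J$ of columns.
All algorithms are deterministic.
The subject of this paper is the following problem.

\probdef{\pDV}{A matrix $A\in\{0,1\}^{m\times n}$ and a positive integer $k$, the \emph{budget}.}{Does some set $K$ of at most $k$ columns leave no two rows of $A[*,K]$ equal?}

Such a set $K$ is called a \emph{solution}.

The problem models the selection of features and of database keys; in the language of set systems it is known as \textsc{Test Cover}.
Froese et al.~\cite{FBNS16} gave a kernel of doubly exponential size.
Indeed, a yes-instance has at most $2^k$ rows and hence at most $2^{2^k}$ different columns.
Trying all $k$-tuples of these takes $2^{O(k2^k)}+\poly(n+m)$ time.

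Pilipczuk and Sorge~\cite{PS20} proved that, for $c<1/2$, running time $2^{O(2^{ck})}\cdot\poly(n+m)$ is impossible under the Exponential Time Hypothesis (ETH).
Chakraborty et al.~\cite{CFMT24} also derived a doubly exponential lower bound from the ETH.
Since then, two preprints have given subexponential algorithms for \textsc{3SAT}~\cite{Ope26,Cla26}, so lower bounds need a different basis.
The best one that we know of is due to Molter~\cite[Section~3]{Mol26}.
By combining reductions of Lin and of Froese, he showed that $\FPT\neq\Wone$ rules out time $2^{o_{\mathrm{eff}}(2^k)}\cdot\poly(n+m)$, where $o_{\mathrm{eff}}$ is little-$o$ with a computable rate of convergence.

This leaves open where between $2^k$ and $k2^k$ the best exponent lies.
We prove three conditional lower bounds in this range.
The hypotheses for the last two are stated further below.

\begin{theorem}\label{t:lower}
  Let $g\colon\mathbb{N}\to[1,\infty)$, and suppose that \pDV, restricted to instances with exactly $2^k$ rows, can be solved in $2^{g(k)2^k}\cdot\poly(n+m)$ time.
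  \begin{compactenum}[(i)]
  \item If $g(k)=O(1)$, then $\FPT=\Wone$.
  \item If $g(k)=o(\sqrt{k})$, then the $N\times N$ Clique Hypothesis (Conjecture~\ref{c:clique}) fails.
  \item If $g(k)=o(k/\log k)$, then the weak Set Cover hypothesis (Conjecture~\ref{c:sc}) fails, and so does the Log-Set Cover Conjecture.
  \end{compactenum}
\end{theorem}

Part~(i) strengthens Molter's bound under the same assumption.
It also implies the theorem of Pilipczuk and Sorge, because the ETH implies $\FPT\neq\Wone$.
Part~(iii) comes within a factor of $\log k$ of the exponent of exhaustive search.
Some gap is unavoidable: an algorithm from a preprint of Gaspers~\cite{Gas26}, quoted as Theorem~\ref{t:gaspers} below, lets us beat exhaustive search.

\begin{theorem}\label{t:upper}
  For $k\geq2$, \pDV\ can be solved in $2^{O(k2^k/\sqrt{\log k})}+\poly(n+m)$ time.
\end{theorem}

Both theorems come from an equivalence between \pDV\ and a generic problem.
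A \emph{constraint} is a pair $(S,R)$, where the \emph{scope} $S$ is a set of Boolean variables and the \emph{table} $R\subseteq\{0,1\}^S$ is an explicit list of assignments.
Its \emph{arity} is $|S|$.
An assignment \emph{satisfies} the constraint if its restriction to $S$ lies in $R$.

\probdef{\pCSP}{A positive integer $h$, the \emph{parameter}, and at most $h$ constraints, each of arity at most $2^h$.}{Does some assignment to the union of the scopes satisfy all constraints?}

\begin{theorem}\label{t:equiv}
  There are two reductions as follows. Each outputs a list of instances that contains a yes-instance if and only if the input is a yes-instance.
  \begin{compactenum}[(a)]
  \item The first takes an instance of \pCSP\ with parameter $h\geq16$ and runs in $2^{O(2^h)}$ time. It outputs instances of \pDV\ with budget $k=h+9$ and exactly $2^k$ rows.
  \item The second takes an instance of \pDV\ with budget $k$ and runs in $2^{O(2^k)}+\poly(n+m)$ time. It outputs instances of \pCSP\ with parameter $h=k+3$.
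  \end{compactenum}
\end{theorem}

Theorem~\ref{t:equiv} is unconditional.
For each $g\geq1$ with $g(k+1)=O(g(k))$, it shows that \pDV\ can be solved in $2^{O(g(k)2^k)}\cdot\poly(n+m)$ time if and only if \pCSP\ can be solved in $2^{O(g(h)2^h)}$ time.
We do not close the gap of $\sqrt{\log k}$ between Theorem~\ref{t:lower}(iii) and Theorem~\ref{t:upper}, but the equivalence turns it into a question about general constraint satisfaction.

We now state the two hypotheses.
The first concerns a problem of Lokshtanov, Marx, and Saurabh~\cite{LMS18}.
Szeider proposed it as a replacement for the ETH; see~\cite[Section~1.1]{Mol26}.

\begin{conjecture}[$N\times N$ Clique Hypothesis]\label{c:clique}
  No $2^{o(N\log N)}$-time algorithm decides whether a graph on $[N]\times[N]$ has a clique with one vertex in each of the sets $\{i\}\times[N]$.
\end{conjecture}

In \pSC\ one asks whether a universe can be covered by a given number of sets from a given family.

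\begin{conjecture}[Weak Set Cover hypothesis]\label{c:sc}
  No $2^{o(N)}$-time algorithm solves \pSC\ on instances with $N$ elements and at most $2^{N/\log^2N}$ sets of arbitrary sizes.
\end{conjecture}

The Log-Set Cover Conjecture of Krauthgamer and Trabelsi~\cite{KT19} asserts that, for each $\epsilon>0$, time $2^{(1-\epsilon)N}$ times a polynomial in the input size is impossible already for sets of size $O(\epsilon^{-1}\log N)$.
For fixed $\epsilon$ there are only $2^{O(\log^2N)}$ such sets, so this implies Conjecture~\ref{c:sc}.
Subexponential algorithms have recently been found for small sets~\cite{KKN26,CMZ26}, up to size $o(\log N)$.
To our knowledge, Conjecture~\ref{c:sc} remains open.

The main work is in Theorem~\ref{t:equiv}(a).
From~\cite{PS20} we take two devices: columns that represent the assignments to a bundle of variables, and forced columns that give the rows binary addresses.
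In the reductions of~\cite{PS20,Mol26}, a pair of rows checks a single clause or element, and each column that encodes a choice is paid for on top of the address columns, which doubles~$2^k$.
In our reduction the columns that encode choices also serve as addresses, and one eighth of the rows check $\Omega(k)$ equations each.
This relies on a probabilistic construction of subcubes with private points, due to Ellis~\cite{Ell11}.
Our use of it was suggested by the way dense unions of induced matchings allow many parties to share a communication channel~\cite{AMS12}.

Section~\ref{s:consequences} derives Theorems~\ref{t:lower} and~\ref{t:upper} from Theorem~\ref{t:equiv}, whose two parts are proved in Sections~\ref{s:a} and~\ref{s:b}.
Throughout, $\oplus$ is coordinatewise addition modulo two, and $x|_F$ is the restriction of a vector or an assignment $x$ to $F$.

\section{Proofs of Theorems~\ref{t:lower} and~\ref{t:upper}}\label{s:consequences}

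Assume that we have an algorithm as in Theorem~\ref{t:lower}.
The list produced by Theorem~\ref{t:equiv}(a) has total size $2^{O(2^h)}$.
Running the algorithm on each of its members therefore solves \pCSP\ with $h\geq16$ in time
\begin{equation}\label{e:time}
  2^{O(g(h+9)\cdot2^h)}.
\end{equation}
It remains to express the three source problems as \pCSP.
In parts~(ii) and~(iii) we take $N$ to be sufficiently large.

\proofparagraph{Part (i).}
Suppose that we seek a clique of size $s\geq2$ in a graph with $N\geq2$ vertices.
We use the usual binary encoding.
Let $\lambda=\lceil\log N\rceil$ and introduce $s$ blocks of $\lambda$ variables.
For each pair of blocks, a constraint of arity $2\lambda$ requires that they name two distinct adjacent vertices.
This is an equivalent instance of \pCSP\ with $h=\max\{16,s^2,\lceil\log(2\lambda)\rceil\}$, and its tables can be written in polynomial time.
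We have $2^h\leq2^{16}+2^{s^2}+4\lambda$.
If $g$ is bounded, then \eqref{e:time} is thus at most $2^{O(2^{s^2})}\cdot N^{O(1)}$.
As \textsc{Clique} is $\Wone$-complete~\cite{DF95}, we obtain $\FPT=\Wone$.

\proofparagraph{Part (ii).}
Given a graph on $[N]\times[N]$, use $\lceil\log N\rceil$ variables for each $i\in[N]$ to name a vertex in $\{i\}\times[N]$.
Split $[N]$ into $s=\lfloor\sqrt{\log N}\rfloor$ sets of size at most $\lceil N/s\rceil$.
For each pair of these sets, a constraint requires that the indices in their union name vertices that form a clique.
The constraints are simultaneously satisfiable exactly when the desired clique exists.
Their arities are at most
\[ b=2\lceil N/s\rceil\lceil\log N\rceil=\Theta\bigl(N\sqrt{\log N}\bigr), \]
and their tables can be computed in $2^{O(b)}$ time.
Let $h=\lceil\log b\rceil$.
Then $h\geq\log N\geq s^2$, so we have an instance of \pCSP\ with parameter $h=\Theta(\log N)$.
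If $g(k)=o(\sqrt k)$, then the exponent in \eqref{e:time} is $o(\sqrt{\log N})\cdot O(b)=o(N\log N)$.

\proofparagraph{Part (iii).}
Let $\mathcal F$ be a family of $M\leq2^{N/\log^2N}$ subsets of an $N$-element universe $U$, and suppose that we seek a cover by at most $\kappa$ sets.
We merge the sets of a cover into a few parts and cut the universe into blocks; both steps are familiar from work on \pSC, see for example~\cite{BK24}.
Let $s=\lfloor(\log N)/4\rfloor$.
We claim that a cover exists if and only if there are
\begin{compactitem}
\item a subfamily $\mathcal F_0\subseteq\mathcal F$ of at most $s$ sets,
\item numbers $\kappa_1,\ldots,\kappa_s\in\{0,\ldots,N\}$ with $|\mathcal F_0|+\sum_i\kappa_i\leq\kappa$, and
\item a partition of $U'=U\setminus\bigcup\mathcal F_0$ into possibly empty parts $P_1,\ldots,P_s$ of size at most $2N/s$ such that each $P_i$ can be covered by at most $\kappa_i$ sets of $\mathcal F$.
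\end{compactitem}
These objects clearly yield a cover.
Conversely, given a cover, assign each element to one set of the cover that contains it.
Let $\mathcal F_0$ consist of the sets that receive more than $N/s$ elements; there are fewer than $s$ of them.
The assignment divides $U'$ into at most $\kappa-|\mathcal F_0|$ nonempty pieces of size at most $N/s$.
Starting from $s$ empty parts, add the pieces one at a time to a currently smallest part.
A smallest part has at most $N/s$ elements, so no part grows beyond $2N/s$.
Taking $\kappa_i$ to be the number of pieces in $P_i$ proves the claim.

Enumerate all choices of $\mathcal F_0$ and $\kappa_1,\ldots,\kappa_s$.
For each of them, fix a partition of $U'$ into blocks $U_1,\ldots,U_s$ of size at most $2N/s$, and enumerate all nonnegative integers $(c_{i,j})_{i,j\in[s]}$ with
\[ \sum_{i}c_{i,j}=|U_j|\quad\text{for all }j,\qquad\sum_jc_{i,j}\leq2N/s\quad\text{for all }i. \]
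Altogether there are at most $(M+1)^s(N+1)^{s+s^2}=2^{o(N)}$ choices.

For each choice we build an instance of \pCSP.
For $i,j\in[s]$, introduce $\lambda_{i,j}=\lceil\log\binom{|U_j|}{c_{i,j}}\rceil$ variables that name a subset $P_{i,j}\subseteq U_j$ of size $c_{i,j}$.
There are $2s$ constraints, all of which reject unused names.
For each $j$, one requires that $P_{1,j},\ldots,P_{s,j}$ partition $U_j$.
For each $i$, one requires that $P_{i,1}\cup\cdots\cup P_{i,s}$ can be covered by at most $\kappa_i$ sets.
The satisfying assignments correspond to the partitions in the claim with $|P_i\cap U_j|=c_{i,j}$.
Hence a cover exists if and only if one of these instances is satisfiable.

By the binomial theorem, $\binom uc s^{-c}\leq(1+1/s)^u\leq e^{u/s}$ for all integers $0\leq c\leq u$.
Therefore $\lambda_{i,j}\leq c_{i,j}\log s+2|U_j|/s+1$.
Summing over $i$ or over $j$ shows that every arity is at most
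\[ b=\frac{2N}{s}(\log s+2)+s=\Theta\Bigl(\frac{N\log\log N}{\log N}\Bigr). \]
Dynamic programming over subsets finds a smallest cover of a set of at most $2N/s$ elements in $2^{2N/s}\cdot\poly(N+M)$ time, so the tables can be computed in $2^{O(b)}\cdot\poly(M)=2^{o(N)}$ time.
Let $h=\lceil\log b\rceil$.
Then $2s\leq(\log N)/2\leq h\leq\log N$, so $h$ is a valid parameter.
If $g(k)=o(k/\log k)$, then the exponent in \eqref{e:time} is $o(\log N/\log\log N)\cdot O(b)=o(N)$.
The total time is $2^{o(N)}$, contrary to Conjecture~\ref{c:sc}.
This proves Theorem~\ref{t:lower}.

\proofparagraph{The algorithm.}
We need the following generalization of the subexponential algorithms for \textsc{3SAT}.
It is used nowhere else in this paper.

\begin{theorem}[{Gaspers~\cite[Theorem~27]{Gas26}}]\label{t:gaspers}
  Given Boolean constraints whose largest arity is $b\geq1$ and whose arities sum to $\sigma$, the satisfying assignments can be counted in time $2^{O(\sigma/\sqrt{\log(2+\sigma/b)})}$ times a polynomial in the input size.
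\end{theorem}

Gaspers states this for constraints with values in any commutative ring.
The version above is the case of $0/1$-valued constraints over the integers modulo $2^{\sigma+1}$.

An instance of \pCSP\ has $b\leq2^h$ and $\sigma\leq h2^h$.
Since $x/\sqrt{\log(2+x)}$ is increasing for $x\geq0$, we get
\[ \frac{\sigma}{\sqrt{\log(2+\sigma/b)}}\leq2^h\cdot\frac{\sigma/2^h}{\sqrt{\log(2+\sigma/2^h)}}\leq\frac{h2^h}{\sqrt{\log(2+h)}}. \]
The reduction of Theorem~\ref{t:equiv}(b), given in Section~\ref{s:b}, produces $2^{O(k^3)}$ instances with $h=k+3$, each of size $2^{O(2^k)}$.
Applying Theorem~\ref{t:gaspers} to each of them proves Theorem~\ref{t:upper}.

\section{Proof of Theorem~\ref{t:equiv}(a)}\label{s:a}

We index the rows by the points of $\{0,1\}^k$, so that a choice of $k$ columns maps this cube to itself, and it is a solution exactly when the map is a bijection.
Seven eighths of the points will be fixed by every relevant choice.
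Each remaining point will be sent to one of those fixed points unless $\Omega(k)$ equations between the chosen columns hold.
The next lemma provides the geometry for this.
Its proof follows the idea of Ellis's lower bound for irredundant families of subcubes~\cite{Ell11}.

\begin{lemma}\label{l:cubes}
  Let $t$ be a positive multiple of four.
  In $2^{O(2^t)}$ time one can compute a set $Z\subseteq\{0,1\}^t$ of size $2^t/8$ and, for each $z\in Z$, a set $F(z)$ of $t/4$ coordinates such that $z$ is the only member of $Z$ that agrees with $z$ outside $F(z)$.
\end{lemma}

\begin{proof}
  Let $d=t/4$ and $V=\binom td$.
  For $1\leq i\leq d$ we have $\binom t{i-1}/\binom ti=i/(t-i+1)\leq1/3$, so a Hamming ball of radius $d$ has at most $3V/2$ points.
  Form a set $W\subseteq\{0,1\}^t$ by including each point independently with probability $1/(3V)$.
  Call a point \emph{good} if its Hamming distance from $W$ is exactly $d$.

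  Fix a point $z$ and one of the $V$ points $w$ at distance $d$ from it.
  By independence and the union bound, the probability that $w$ is the only member of $W$ within distance $d$ of $z$ is at least $\frac1{3V}\cdot\frac12$.
  These $V$ events are disjoint, so $z$ is good with probability at least $1/6$.
  Hence some $W$ has at least $2^t/6$ good points, and we find one by trying all sets $W$.

  Let $Z$ consist of $2^t/8$ good points.
  For $z\in Z$, choose $w\in W$ at distance $d$ from $z$ and let $F(z)$ be the set of coordinates in which $z$ and $w$ differ.
  A point $z'\neq z$ that agrees with $z$ outside $F(z)$ is at distance less than $d$ from $w$.
  It is therefore not good, and not in $Z$.
\end{proof}

Rows whose equations hold could still collide with one another.
We prevent this by adding masks to their entries.
A standard greedy covering argument shows that guessing the masks costs only a constant number of bits per row.

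\begin{lemma}\label{l:masks}
  Let $d\geq1$, $D=\{0,1\}^d$, and $\rho=2^d$.
  In $\rho^{O(\rho)}$ time one can compute a family $\mathcal M$ of at most $16^\rho$ maps from $D$ to $D$ such that, for every map $w\colon D\to D$, some $\mu\in\mathcal M$ makes the pointwise sum $w\oplus\mu$ a bijection.
\end{lemma}

\begin{proof}
  Say that $\mu$ \emph{serves} $w$ if $w\oplus\mu$ is a bijection.
  Each $w$ is served by a fraction $\rho!/\rho^\rho\geq e^{-\rho}$ of all maps.
  By averaging, for every set of maps there is a $\mu$ that serves at least an $e^{-\rho}$ fraction of them.
  Repeatedly add to $\mathcal M$ a map that serves as many unserved maps as possible, found by exhaustive search.
  After $\lceil\rho^2e^\rho\rceil\leq16^\rho$ rounds, the number of unserved maps is at most $\rho^\rho e^{-\rho^2}<1$.
\end{proof}

\proofparagraph{Preparation.}
Take an instance of \pCSP\ with parameter $h\geq16$, and let $X$ be the union of its scopes.
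Let $t$ be the power of two with $h/8<t\leq h/4$.
Then $t\geq4$ and $t2^t\leq2^h$.
Divide the constraints into $t$ sets of at most eight, and replace each set by its conjunction; an empty set gives the satisfied constraint with empty scope.
We obtain an equivalent system of constraints $(S_i,R_i)$ with $|S_i|\leq2^{h+3}$, which we index by $i\in\Zt$, the integers modulo~$t$.

Next, we partition $X$ into \emph{bundles} $B_j$, $j\in\Zt$.
Classify the variables by the set of scopes that contain them, which gives at most $2^t$ classes.
Distribute each class over the bundles as evenly as possible.
Each scope is a union of classes, so for all $i,j\in\Zt$ we have
\begin{equation}\label{e:balance}
  |S_i\cap B_j|\leq|S_i|/t+2^t\leq2^{h+4}/t.
\end{equation}
Summing over $i$ also gives $|B_j|\leq2^{h+4}$.

\proofparagraph{Construction.}
Let $k=h+9$, $p=k-2t$, $d=t/4$, and $\rho=2^d$.
Compute $Z$ and $F$ by Lemma~\ref{l:cubes}, with coordinates indexed by $\Zt$, and compute $\mathcal M$ by Lemma~\ref{l:masks}.
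For each $z\in Z$, fix an order of $F(z)$ and use it to identify $\{0,1\}^{F(z)}$ with $D=\{0,1\}^d$.

The rows are the $2^k$ triples
\[ r=(a,x,y)\in\{0,1\}^p\times\{0,1\}^{\Zt}\times\{0,1\}^{\Zt}. \]
We call $a$ the \emph{address} of $r$.
As $p\geq2t\geq2\log t$, we can read the first $2\log t$ bits of $a$ as a pair $(u(a),v(a))\in\Zt\times\Zt$.
Every pair arises from equally many addresses.
The row $r$ is \emph{active} if $x\oplus y\in Z$, and \emph{passive} otherwise.
Exactly $2^k/8$ rows are active.

A \emph{slot} is a pair $(r,f)$, where $r=(a,x,y)$ is active and $f\in F(x\oplus y)$.
We say that it \emph{links} constraint $f+u(a)$ with bundle $f+v(a)$.
If we fix $x$, $y$, and $f$ and vary $a$, then each pair of a constraint and a bundle is linked equally often.
So the number of slots that link constraint $i$ with bundle $j$ is
\[ \frac{2^k}{8}\cdot\frac{d}{t^2}=\frac{2^{h+4}}{t}. \]
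By \eqref{e:balance}, we can therefore choose, for all $i$ and $j$ and each variable $\xi\in S_i\cap B_j$, a separate slot that links $i$ with $j$, and \emph{label} it with $\xi$.
The other slots stay unlabeled.
For an assignment $\gamma$, put $\val_\gamma(r,f)=\gamma(\xi)$ if the slot $(r,f)$ has label $\xi$, and $\val_\gamma(r,f)=0$ if it is unlabeled.
When the slot links $i$ with $j$, this value is defined both for assignments to $S_i$ and for assignments to $B_j$.

We divide the active rows into \emph{groups}.
Two active rows are in the same group if they have the same address, the same sum $z=x\oplus y$, and the same entries of $x$ outside $F(z)$.
A group has $\rho$ rows, which correspond bijectively to their \emph{names} $x|_{F(z)}\in D$.
A \emph{masking} $\mu$ chooses a map $\mu_G\in\mathcal M$ for each group $G$.
For a slot $(r,f)$ whose row lies in $G$ and has name $q$, let $\mu(r,f)$ be the entry of $\mu_G(q)$ at coordinate $f$.

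For each masking $\mu$ we output one instance $(A_\mu,k)$.
The columns of $A_\mu$ form $p+2t=k$ \emph{parts}.
We list them together with their entries in a row $r=(a,x,y)$.
\begin{itemize}
\item For each $\ell\in[p]$, there is a part consisting of a single \emph{address column}. Its entry is $a_\ell$.
\item For each constraint $i\in\Zt$, there is a part with one column for each $\alpha\in R_i$. With $f=i-u(a)$, the entry of this column is
  \[ \begin{cases}\val_\alpha(r,f)\oplus\mu(r,f)&\text{if $(r,f)$ is a slot,}\\x_f&\text{otherwise.}\end{cases} \]
\item For each bundle $j\in\Zt$, there is a part with one column for each $\beta\in\{0,1\}^{B_j}$. With $f=j-v(a)$, the entry of this column is
  \[ \begin{cases}\val_\beta(r,f)\oplus\mu(r,f)\oplus x_f\oplus y_f&\text{if $(r,f)$ is a slot,}\\y_f&\text{otherwise.}\end{cases} \]
\end{itemize}
If inputs are required to have pairwise different rows, we omit each $A_\mu$ that has two equal rows, since it has no solution.

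There are $2^k/(8\rho)$ groups, and thus at most $(16^\rho)^{2^k/(8\rho)}=2^{2^{k-1}}$ maskings.
Each matrix has $2^k$ rows and at most $p+2t\cdot2^{2^{h+4}}$ columns.
The preparation and the two lemmas take $2^{O(2^h)}$ time, because $d2^d\leq t2^t\leq2^h$.
The whole reduction therefore runs in $2^{O(2^h)}$ time.

\proofparagraph{Correctness.}
A \emph{transversal} is a set $K$ of columns with exactly one column in each part.
It selects an assignment $\alpha_i\in R_i$ for each constraint and an assignment $\beta_j$ to each bundle.
Given a masking and a transversal $K$, define a map $\pi$ from rows to rows by $\pi(a,x,y)=(a,x',y')$.
Here $x'_f$ is the entry of row $(a,x,y)$ in the column selected for constraint $f+u(a)$, and $y'_f$ is its entry in the column selected for bundle $f+v(a)$.
Thus $\pi(r)$ lists the entries of $r$ in $K$, with the address first and the others in an order that depends only on the address.
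Two rows agree on $K$ exactly when they have the same image, and so $K$ is a solution if and only if $\pi$ is injective.

The definition of the entries gives the following description of $\pi(r)=(a,x',y')$ for $r=(a,x,y)$.
\begin{asparaenum}[{Case} 1)]
\item $r$ is passive. Then $r$ has no slots, and $\pi(r)=r$.
\item $r$ is active, with $z=x\oplus y$. Outside $F(z)$, the vectors $x'$ and $y'$ agree with $x$ and $y$, respectively. If $f\in F(z)$ and the slot $(r,f)$ links $i$ with $j$, then
  \begin{align}
    x'_f&=\val_{\alpha_i}(r,f)\oplus\mu(r,f),\label{e:name}\\
    x'_f\oplus y'_f&=z_f\oplus\val_{\alpha_i}(r,f)\oplus\val_{\beta_j}(r,f).\label{e:sum}
  \end{align}
\end{asparaenum}

Suppose first that some $(A_\mu,k)$ has a solution $K$.
All columns in one part agree on the passive rows.
If $K$ met at most $k-1$ parts, then the passive rows would have at most $2^{k-1}$ different restrictions to $K$.
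But there are $\frac78\cdot2^k$ passive rows.
So $K$ meets all $k$ parts and is a transversal.

Consider an active row $r$ as in Case~2.
Since $\pi$ is injective and fixes every passive row, $\pi(r)$ is active, that is, $x'\oplus y'\in Z$.
Moreover, $x'\oplus y'$ agrees with $z$ outside $F(z)$.
Lemma~\ref{l:cubes} gives $x'\oplus y'=z$.
By \eqref{e:sum}, we conclude that $\val_{\alpha_i}(r,f)=\val_{\beta_j}(r,f)$ for every slot $(r,f)$ that links $i$ with $j$.
Each variable in $S_i\cap B_j$ labels such a slot, so $\alpha_i$ and $\beta_j$ agree on $S_i\cap B_j$.
The bundles partition $X$, so the assignments $\beta_j$ combine into one assignment $\gamma$ to $X$.
For each $i$ we have $\gamma|_{S_i}=\alpha_i\in R_i$, and hence $\gamma$ satisfies all constraints.

Conversely, let $\gamma$ satisfy all constraints.
For a group $G$ with sum $z$, define $w_G\colon D\to D$ by sending the name of each row $r\in G$ to $(\val_\gamma(r,f))_{f\in F(z)}$.
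By Lemma~\ref{l:masks}, there is a map $\mu_G\in\mathcal M$ for which $w_G\oplus\mu_G$ is a bijection.
These maps form a masking $\mu$.
In $A_\mu$, take the transversal $K$ with $\alpha_i=\gamma|_{S_i}$ and $\beta_j=\gamma|_{B_j}$.

Let $r$ be a row with name $q$ in a group $G$ with sum $z$.
The two values of $\val$ in \eqref{e:sum} are now equal, so $x'\oplus y'=z$.
The address and the entries of $x$ outside $F(z)$ are unchanged, so $\pi(r)$ lies in $G$.
By \eqref{e:name}, its name is $w_G(q)\oplus\mu_G(q)$.
Hence $\pi$ permutes each group.
It also fixes each passive row, so it is a bijection and $K$ is a solution.
This proves Theorem~\ref{t:equiv}(a).

\section{Proof of Theorem~\ref{t:equiv}(b)}\label{s:b}

Let $(A,k)$ be an instance of \pDV\ with at least one column.
If $m>2^k$, we output the empty list.
Otherwise we delete repeated columns in polynomial time, after which $n\leq2^{2^k}$.
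A solution exists if and only if there is a matrix $Y\in\{0,1\}^{m\times k}$ that has pairwise different rows and whose columns are columns of $A$, with repetitions allowed.
A single constraint that compares all rows of $Y$ would be too wide.
Instead, we sort the rows into $k$ buckets by their values and compare them within each bucket.

\proofparagraph{Construction.}
Partition $[m]$ into sets $I_1,\ldots,I_k$ and $\{0,1\}^k$ into sets $V_1,\ldots,V_k$, each possibly empty and of size at most $\lceil2^k/k\rceil$.
We output one instance for each family of nonnegative integers $(c_{i,j})_{i,j\in[k]}$ with
\[ \sum_jc_{i,j}=|I_i|\quad\text{for all }i,\qquad\sum_ic_{i,j}\leq|V_j|\quad\text{for all }j. \]
Its variables are the entries of $Y$ and, for $i,j\in[k]$, the entries of a list $L_{i,j}$ of $c_{i,j}$ vectors in $\{0,1\}^k$.
For each $\ell\in[k]$ there is one constraint, the conjunction of three conditions:
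\begin{compactenum}[(C1)]
\item The $\ell$-th column of $Y$ is a column of $A$.
\item The concatenation of $L_{\ell,1},\ldots,L_{\ell,k}$ is a reordering of the rows of $Y[I_\ell,*]$.
\item The concatenation of $L_{1,\ell},\ldots,L_{k,\ell}$ consists of pairwise different members of $V_\ell$.
\end{compactenum}
Since $k\lceil2^k/k\rceil\leq2^{k+1}$, the arity of this constraint is at most
\[ m+2k|I_\ell|+k|V_\ell|\leq7\cdot2^k\leq2^{k+3}. \]
So we have an instance of \pCSP\ with parameter $k+3$.
There are at most $(2^k+1)^{k^2}=2^{O(k^3)}$ such instances, and all of them can be written in $2^{O(2^k)}$ total time.

\proofparagraph{Correctness.}
Given a matrix $Y$ as above, let $L_{i,j}$ list the rows of $Y[I_i,*]$ that lie in $V_j$, and let $c_{i,j}$ be its length.
Then $\sum_jc_{i,j}=|I_i|$.
As the rows of $Y$ are pairwise different, also $\sum_ic_{i,j}\leq|V_j|$.
The instance for these numbers is therefore in the output, and $Y$ and the lists satisfy its constraints.

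Conversely, take a satisfying assignment of one of the instances.
By (C1), each column of $Y$ is a column of $A$.
By (C2), the lists together contain exactly the rows of $Y$, with multiplicities.
Suppose that some vector occurs twice, and let $V_\ell$ be the set that contains it.
The sets $V_j$ are disjoint, so (C3) puts both occurrences into the lists $L_{1,\ell},\ldots,L_{k,\ell}$, where it also forbids repetitions.
Thus the rows of $Y$ are pairwise different and $(A,k)$ has a solution.
This proves Theorem~\ref{t:equiv}(b).

\end{document}
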